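# Trading a Small Subsidy for N−1 Solves: Exactly Truthful Payments for Well-Conditioned Distributed Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

When $N$ self-interested participants solve a coupled optimization problem, the Vickrey-Clarke-Groves (VCG) mechanism makes truthful behavior optimal, but its payments require $N$ further solves. This paper determines how much of that computation can be replaced by a subsidy. We consider problems coupled through $m$ shared variables and prices, in which individual responses are bounded and Lipschitz and the aggregate response is strongly monotone. The allocation is assumed to be exact, and payments are computed from replies to broadcast signals.

We design a mechanism that, with probability at least $1-\gamma$, uses a single auxiliary run of $O(\log N)$ rounds. For every value of its random seed, it is exactly incentive compatible, individually rational and efficient. Its expected total payment exceeds that of VCG by $O(m\log N/\gamma^2)$.

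We then show that with $k$ expected rounds the least achievable excess is $\min\{m,N/k\}$ up to logarithmic factors, provided $m\ge C\log N$ and $C\log N\le k\le cN$. In particular, exact VCG payments need $\Omega(N)$ rounds. This lower bound concerns mechanisms that, like VCG, remain truthful for reports that are nonconvex in the shared variables. If truthfulness is required only among well-conditioned reports, a subsidy of $m/\mathrm{polylog}\,N$ is still necessary when $\mathrm{polylog}\,N\le m\le\sqrt N$ and the mechanism stops in polylogarithmically many rounds with high probability.

## 1 Introduction

Electricity aggregators, freight platforms and supply chains coordinate many parties whose costs are private. Distributed optimization lets these parties reach a joint optimum without handing over their cost models. However, a party that can lower its own cost by distorting its messages has a reason to do so. An algorithm must therefore be accompanied by payments that make compliance worthwhile.

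Xie et al. (2026) study this issue for problems with coupled objectives and coupled constraints, and arrive at a dilemma. Their shadow pricing mechanism needs one solve, but participants can profit by misreporting. Their VCG mechanism is incentive compatible, individually rational and socially efficient, but it solves the problem again with each participant removed. They leave open how to improve the guarantees and the computational cost together.

Approximating the VCG payments does not remove the dilemma. In a large system, one report moves the shared variables by $O(1/N)$, so a participant's entire stake in those variables is of that order. An equally small payment error that depends on the report can cancel the incentive to describe an externality truthfully. We therefore keep all three criteria exact and relax the amount paid. The total payment in excess of VCG is called the *subsidy*.

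Under the regularity condition and the broadcast model of Section 3, the contributions of this paper are the following:

- A *shared-run mechanism* is designed (Theorem 1). It defines $N$ counterfactual runs, each of which ignores one participant completely, and couples them so that with probability at least $1-\gamma$ they are all the same run. The expected subsidy, summed over all participants, is $O(m\log N/\gamma^2)$.
- The trade-off between computation and subsidy is determined (Theorem 2). For $m\ge C\log N$ and $C\log N\le k\le cN$, the optimal subsidy with $k$ rounds is $\min\{m,N/k\}$ up to logarithmic factors. When also $k\ge N^\varepsilon$, it is $\Theta(\min\{m/\log N,N/k\})$. The lower bound covers all adaptive randomized broadcast mechanisms that are truthful for every seed and every admissible report.
- The dependence on $m$ is shown to persist when truthfulness is required only among regular reports (Theorem 3). In that setting the shared-run mechanism is optimal up to polylogarithmic factors for $\mathrm{polylog}\,N\le m\le\sqrt N$, among mechanisms that stop in polylogarithmically many rounds with high probability.

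Thus the price of avoiding the $N$ solves is governed by the dimension of the coupling. In contrast to existing scalable schemes, the incentives involve neither an approximation error nor an expectation over a hidden lottery.

Section 2 reviews related work, and Section 3 formulates the problem. Section 4 presents the mechanisms, and Section 5 establishes their optimality. Section 6 concludes. The longer proofs are in Supplementary Material A.

## 2 Literature review

Distributed implementations of VCG were formulated by Parkes and Shneidman (2004), who require that a participant have no influence on the computation of its own counterfactual. Petcu et al. (2008) reuse messages across counterfactuals when the constraint graph permits. Tanaka et al. (2017) treat iterative algorithms, and Bergemann et al. (2026) combine VCG with ADMM, using one further solve per participant.

The closest scalable construction is that of Zhang et al. (2021). For smooth strongly convex learning problems, they approximate VCG payments incrementally or by removing clusters of agents, and obtain the economic properties in an approximate sense. Our second mechanism (Section 4.3) refines their clustering idea. Hsu et al. (2016) obtain approximate truthfulness and approximate efficiency from noisy dual decomposition. In our mechanisms, noise never enters the allocation.

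Nisan and Ronen (2001) asked whether VCG payments can be computed faster than by repeated solves, and Hershberger and Suri (2001) did so for undirected shortest paths. Fadel and Segal (2009), Babaioff et al. (2013) and Dobzinski and Ron (2021) bound the communication needed to compute payments in discrete settings. Truthfulness *in expectation* is much cheaper (Babaioff et al., 2015). In our setting, it suffices to reimburse reported costs and pay one secretly chosen participant $N$ times its marginal contribution. We require truthfulness for every seed, and we are not aware of an earlier tight trade-off between computation and overpayment under this requirement.

Our techniques have several sources. Making leave-one-out estimates agree through random rounding is the consensus idea of Goldberg and Hartline (2003). Ginart et al. (2019) and Ullah et al. (2021) use rounding and coupling to make a training run survive the deletion of a data point. We use the Poisson coupling described by Angel and Spinka (2019), and control all $N$ deletions at once. The lower bounds combine Holmström's (1979) characterization of truthful payments with the inner-product tracing test from differential privacy (Bun et al., 2014; Dwork et al., 2015).

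## 3 Problem formulation

### 3.1 The optimization problem

Participant $i\in\{1,\dots,N\}$ chooses $x_i$. The participants interact through a coupled constraint and a shared variable $z$, such as an average load or a joint plan:

$$
\min_{x,z}\ f_0(z)+\sum_{i=1}^N f_i(x_i,z)\quad\text{s.t.}\quad \sum_{i=1}^N A_ix_i=d+Bz,\quad x_i\in\Omega_i,\quad z\in Z. \tag{$\mathcal P$}
$$

The data $A_i,B,d$, the continuously differentiable function $f_0$ and the compact convex set $Z$ are public. The *type* $(f_i,\Omega_i)$ is private. Here $\Omega_i$ is compact, convex and contains $0$. The cost $f_i$ is continuously differentiable, is convex in $x_i$, and satisfies $f_i(0,z)=0$.

A profile of types is *admissible* if $(\mathcal P)$ stays feasible when any one $x_i$ is fixed at $0$. Let $V$ be the optimal value, and let $V_{-i}\ge V$ be the optimal value with $x_i=0$.

Let $\Lambda$ be a public compact convex set of prices. A *signal* is a point $w=(z,\lambda)$ of $W=Z\times\Lambda\subset\mathbb R^m$. Participant $i$ replies to a signal by solving its local problem and returning

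$$
\ell_i(w)=\min_{x_i\in\Omega_i}\{f_i(x_i,z)-\lambda^{\rm T}A_ix_i\},\qquad g_i(w)=\big(\nabla_zf_i(x_i,z),\,A_ix_i\big),
$$

where $x_i$ is a minimizer chosen by a fixed rule. Let $J$ be the matrix that changes the sign of the $\lambda$-block. Put $\ell_0(w)=f_0(z)+\lambda^{\rm T}(d+Bz)$ and $g_0=J\nabla\ell_0$.

Fix public constants $0<\mu\le L$ and $b,D>0$, and let $\kappa=L/\mu$. Throughout, $N\ge32\kappa$ and $\operatorname{diam}W\le D$. An admissible profile is *regular* if it satisfies the following.

**Assumption 1.**

1. For $i\ge1$, the function $\ell_i$ is differentiable, $g_i=J\nabla\ell_i$ is $L$-Lipschitz, and $\|g_i\|\le b$ on $W$. The map $g_0$ is $NL$-Lipschitz.
2. The map $G=\frac1N\sum_{j=0}^Ng_j$ is $\mu$-strongly monotone on $W$.
3. For every $i\ge1$, we have $\min_{z\in Z}\max_{\lambda\in\Lambda}\sum_{0\le j\le N,\,j\ne i}\ell_j(z,\lambda)=V_{-i}$.

In words, each participant is small and responds continuously, the market as a whole is responsive, and there is no duality gap. Linear private costs, whose responses jump, are excluded. The letters $c$ and $C$ denote positive constants that depend only on $\mu,L,b,D$.

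**Example 1.** Consider an aggregator whose members choose load profiles $x_i\in\mathbb R^n$, with $\sum_ix_i=Nz$. Let

$$
f_0=\tfrac N2\|z\|^2,\qquad f_i=\tfrac12\|x_i\|^2+(c_i+\epsilon_iz)^{\rm T}x_i,
$$

where $\|c_i\|\le1$ and the congestion sensitivity $\epsilon_i\in[0,\frac12]$ are private. Take $Z$ and $\Lambda$ to be balls of radius $3$ about the origin, and $\Omega_i$ the ball of radius $6$.

The response is $x_i=\lambda-c_i-\epsilon_iz$, so $\langle\Delta g_i,\Delta w\rangle=\|\Delta\lambda\|^2-\epsilon_i^2\|\Delta z\|^2$. Also $\langle\Delta g_0,\Delta w\rangle=N\|\Delta z\|^2$. Strong monotonicity places the zero of $G-g_i/N$ inside $W$. The responses there are feasible, which gives condition 3. The profile is therefore regular with $(\mu,L,b,D)=(\frac34,2,7,9)$ and $m=2n$.

### 3.2 Payment rounds vs subsidy

A mechanism is run by an administrator, uses a random *seed*, and has two phases.

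In the *allocation phase*, the reported problem $(\mathcal P)$ is solved by any method. As in Xie et al. (2026), this solve is treated as exact. The administrator learns the solution $(x^*,z^*)$, the multiplier of the coupled constraint if there is one, and the values and gradients of the reported costs at the solution. We do not charge for this phase.

In each *round* of the *payment phase*, the administrator broadcasts one signal and collects all replies. The signal may depend measurably on the seed and on everything observed so far. Any intermediate iterate of the allocation phase that is used for payments counts as a round. After finitely many rounds, the administrator pays $\Pi_i$ to participant $i$.

The net cost of participant $i$ is $u_i=f_i(x_i^*,z^*)-\Pi_i$, evaluated with the true $f_i$ and taken to be $+\infty$ outside the true $\Omega_i$. Social efficiency (SE) holds by construction. We impose the other two criteria for **every** seed:

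1. *Incentive compatibility (IC).* Among all admissible reports, the true type minimizes $u_i$, whatever types the others report.
2. *Individual rationality (IR).* On every regular profile, truthful participants have $u_i\le0$.

For any mechanism, define the *pivot term* from the reported costs:

$$
h_i=\Pi_i+f_0(z^*)+\sum_{j\ge1,\,j\ne i}f_j(x_j^*,z^*). \tag{1}
$$

A truthful participant has $u_i=V-h_i$. The VCG mechanism takes $h_i=V_{-i}$, so the subsidy equals $\sum_i(h_i-V_{-i})$.

Consider the mechanisms that satisfy IC and IR and use at most $k$ rounds in expectation on every regular instance. We define $\mathcal S(N,m,k)$ as the infimum, over these mechanisms, of the worst-case expected subsidy on regular instances.

## 4 Design of incentive mechanisms

### 4.1 Preliminaries for mechanism design

Both mechanisms specify $h_i$ and pay according to (1). They rely on the following classical observation (Groves, 1973).

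**Proposition 1.** *If $h_i$ is determined by the seed and the reports of the participants other than $i$, then IC holds. If $h_i\ge V_{-i}$ on regular profiles, then IR holds.*

*Proof.* By (1), $u_i+h_i$ is the total cost of the outcome under the true type of $i$ and the reports of the others. A truthful report minimizes this total and does not affect $h_i$. For IR, $u_i=V-h_i\le V-V_{-i}\le0$. ∎

Define

$$
G_{-i}=\frac1N\sum_{j\ne i}g_j,\qquad \mathcal L_{-i}=\frac1N\sum_{j\ne i}\ell_j,\qquad \eta=\frac{\mu}{8L^2},\qquad q=1-\frac1{32\kappa^2},
$$

where the sums include $j=0$. Let $T=\lceil32\kappa^2\ln N\rceil$, so that $q^T\le1/N$.

If a map $F$ is $\frac\mu2$-strongly monotone and $2L$-Lipschitz, then $I-\eta F$ is a $q$-contraction, because $1-\eta\mu+4\eta^2L^2\le q^2$. On a regular profile this applies to $G_{-i}$. Hence

$$
\Phi_i(w)=\operatorname{Proj}_W\big(w-\eta G_{-i}(w)\big)
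$$

has a unique fixed point $w^{-i}$. This point is the saddle point of $\mathcal L_{-i}$, and $N\mathcal L_{-i}(w^{-i})=V_{-i}$.

The replies of the other participants to a single signal $w$ determine the number

$$
H_i(w)=N\left[\mathcal L_{-i}(w)+\big\langle JG_{-i}(w),\Phi_i(w)-w\big\rangle+\frac{5\|\Phi_i(w)-w\|^2}{\eta(1-q)^2}\right].
$$

**Lemma 1.** *On a regular profile, $0\le H_i(w)-V_{-i}\le CN\|w-w^{-i}\|^2$ for all $w\in W$.*

It remains to find, for each $i$, a signal near $w^{-i}$ that participant $i$ cannot influence, while using few distinct signals overall.

### 4.2 Shared-run mechanism

Let $\varphi_{v,\sigma}$ be the density of $\mathcal N(v,\sigma^2I_m)$. Consider a Poisson process $P$ of unit intensity on $\mathbb R^m\times\mathbb R_+\times\mathbb R_+$, and call the three coordinates *location*, *height* and *time*. Let $\operatorname{Sel}(P,v,\sigma)$ be the earliest point whose height is at most the value of $\varphi_{v,\sigma}$ at its location. The location of this point has law $\mathcal N(v,\sigma^2I_m)$.

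For $v$ in a bounded set, the upper envelope of these densities has finite integral and the lower envelope has positive integral. After discarding a null set of seeds, the selection is therefore defined for all $v$ simultaneously.

Write $\operatorname{Geo}(p)$ for the geometric law on $\{1,2,\dots\}$ with mean $1/p$.

**Lemma 2.** *Suppose at most $N$ vectors $v_j$ lie within distance $\delta\sigma$ of a common point. Then the number of distinct points $\operatorname{Sel}(P,v_j,\sigma)$ is stochastically dominated by $\operatorname{Geo}(p)$, where*

$$
p=\exp\big(-2\delta\sqrt{2\ln N}-\delta^2/2\big).
$$

The seed consists of a root process $P^0$ and, recursively to depth $T$, an independent process attached to each point of each process.

**Algorithm 1 (Shared-run mechanism).**

*Initialization.* Choose $\gamma\in(0,\ln N]$ and a public point $w^0\in W$. Set $w_i(0)=w^0$ and $P_i=P^0$ for all $i$. For $t=1,\dots,T$, put

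$$
\delta_t=\frac{\gamma(1-\sqrt q)\,q^{(T-t)/2}}{4\sqrt{\ln N}},\qquad \sigma_t=\frac{\eta b}{N\delta_t}.
$$

*Iterations.* For $t=1,\dots,T$:

1. Broadcast each distinct signal among $w_1(t-1),\dots,w_N(t-1)$.
2. For each $i$, compute $v_i=w_i(t-1)-\eta G_{-i}(w_i(t-1))$.
3. For each $i$, select the point $\operatorname{Sel}(P_i,v_i,\sigma_t)$. Let $w_i(t)$ be the projection of its location onto $W$, and replace $P_i$ by the process attached to it.

*Payments.* Broadcast each distinct $w_i(T)$ and set $h_i=H_i(w_i(T))$.

The $i$th run never uses a reply from participant $i$. As long as several runs agree, their vectors $v_i$ differ by only $O(1/N)$, and step 3 usually sends them to exactly the same point. Early steps can afford more noise, because the later contractions remove it.

**Theorem 1.** *Algorithm 1 satisfies IC, IR and SE for every seed. On every regular profile:*

1. *It uses at most $(T+1)M$ rounds, where $M$ is stochastically dominated by $\operatorname{Geo}(e^{-\gamma})$. In particular, $\mathbb EM\le e^\gamma$, and all $N$ runs coincide with probability at least $e^{-\gamma}\ge1-\gamma$.*
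2. *Its expected subsidy is at most $C(1+m\ln N/\gamma^2)$.*

**Remark 1.** Arbitrary replies by participant $i$ in the payment phase have no effect on $h_i$, even if they are inconsistent with every type. If the allocation is feasible but only $\epsilon$-optimal, the proof of Proposition 1 gives IC and IR up to $\epsilon$. The accuracy of the auxiliary run affects only the subsidy.

**Remark 2.** The seed can be sampled lazily. A step needs only the points below the upper envelope of the relevant densities, up to the first point below their lower envelope. Thinning a process whose intensity is the sum of the densities produces these points with at most $Ne^\gamma$ expected proposals per distinct run.

### 4.3 Nested-group mechanism

When $m$ is large, it is better to leave out whole groups. For $S\subset\{1,\dots,N\}$, define

$$
G^S=\frac{g_0}N+\frac1{N-|S|}\sum_{j\ge1,\,j\notin S}g_j.
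$$

Let $2^{l_0}$ be the least power of two that is at least $16\kappa$. Fix $K=2^{l_1}$ with $2^{l_0}\le K\le N$.

**Algorithm 2 (Nested-group mechanism).**

*Initialization.* Order the participants uniformly at random and halve the list repeatedly. Level $l$ then consists of $2^l$ groups whose sizes differ by at most one.

*Iterations.* For each group $S$ at levels $l=l_0,\dots,l_1$, iterate $w\leftarrow\operatorname{Proj}_W(w-\eta G^S(w))$. At level $l_0$, take $T$ steps from $w^0$. At later levels, take $\lceil32\kappa^2\rceil$ steps from the final point of the parent group.

*Payments.* For each group $S$ at level $l_1$, broadcast its final point $w^S$ and set $h_i=H_i(w^S)$ for $i\in S$.

**Proposition 2.** *Algorithm 2 satisfies IC, IR and SE for every seed, and always uses at most $C(\ln N+K)$ rounds. Its expected subsidy on every regular profile is at most $CN/K$, for every $m$.*

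## 5 Optimality of the mechanisms

Algorithms 1 and 2 ignore participant $i$ when choosing the signals that determine $h_i$. A general mechanism need not do so. For example, it may query $z^*$ itself and then round the answer. The bounds in this section allow all such behavior.

We assume from now on that $\mu\le\frac12$, $L\ge1$ and $b,D\ge2$, so that the regular class contains the instances below.

### 5.1 A family of hard instances

There is no coupled constraint, $Z$ is the unit ball of $\mathbb R^m$, and $\Omega_i=[0,1]$. The costs are

$$
f_0(z)=\tfrac N2\|z\|^2,\qquad f_i(x_i,z)=x_ip_i(z)+4x_i(x_i-3), \tag{2}
$$

where $p_i$ is smooth and $|p_i|\le3$ on $Z$. The best local decision is always $x_i=1$, so $\ell_i=p_i-8$.

Call such a profile *mild* if $\|\nabla p_i\|\le2$ and $\|\nabla^2p_i\|\le\frac14$ on $Z$ for all $i$. A mild profile is regular, and remains regular when one cost is multiplied by $\theta\in[0,1]$. Its total cost is strictly convex in $(x,z)$, since the Schur complement of the $x$-block of the Hessian is at least $(\frac34N-\frac12N)I$.

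The first lemma is the special case of Holmström (1979) that we need.

**Lemma 3.** *Fix a seed of a mechanism satisfying IC and IR. On the family (2), $h_i$ does not depend on $p_i$. On mild profiles, $h_i\ge V_{-i}$. If IC is assumed only among regular profiles, both statements hold within the mild profiles.*

The second lemma supplies the tracing test.

**Lemma 4.** *Let $a_1,\dots,a_N$ be independent uniform unit vectors in $\mathbb R^n$.*

1. *For fixed $\xi$ with $\|\xi\|\le R$, we have $\Pr[\langle\xi,a_1\rangle\ge\frac14]\le e^{-n/(32R^2)}$.*
2. *Let $s\in\{1,\dots,N\}$ and $R^2\le\frac1{200}\min\{s,\,n/\ln(eN/s)\}$. With probability at least $1-e^{-3n}$, every $\xi$ with $\|\xi\|\le R$ satisfies $\langle\xi,a_j\rangle\ge\frac12$ for fewer than $s$ indices $j$.*

In the hard instances, participant $i$ displaces the optimum in a random direction $a_i$. By part 2, a signal near the optimum can undo the displacements of only a few participants. For each remaining participant $i$, part 1 lets us raise the others' costs near $w^{-i}$ without changing anything that the administrator sees. Lemma 3 then forces the mechanism to pay as though those higher costs were present.

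### 5.2 The trade-off between rounds and subsidy

**Proposition 3.** *If $2\le k\le cN$ and $m\ge C\ln k$, then $\mathcal S(N,m,k)\ge c\min\{m/\ln k,\,N/k\}$.*

Combining this bound with the two mechanisms gives the main result.

**Theorem 2.** *If $m\ge C\ln N$ and $C\ln N\le k\le cN$, then*

$$
c\min\Big\{\frac m{\ln k},\frac Nk\Big\}\ \le\ \mathcal S(N,m,k)\ \le\ C\min\Big\{m\ln N,\frac Nk\Big\}.
$$

*If also $k\ge N^\varepsilon$ for a fixed $\varepsilon>0$, then*

$$
\mathcal S(N,m,k)=\Theta\Big(\min\Big\{\frac m{\ln N},\frac Nk\Big\}\Big),
$$

*with constants that may depend on $\varepsilon$.*

*Proof.* The lower bounds follow from Proposition 3. Algorithm 2 with $K=\Theta(k)$ gives subsidy at most $CN/k$.

Algorithm 1 with $\gamma=\ln(k/(T+1))\in[1,\ln N]$ uses at most $k$ expected rounds. Since $m\ge\ln N$, its subsidy is at most $Cm\ln N/\gamma^2$. When $k\ge N^\varepsilon$, we have $\gamma=\Omega(\ln N)$. ∎

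The lower bound is positive up to $k=cN$. Hence, for $m\ge C\ln N$, any mechanism that makes exactly the VCG payments needs $\Omega(N)$ expected rounds on some regular instance. A subsidy of $O(m\ln N/N)$ per participant reduces this to $O(\ln N)$ rounds.

### 5.3 Truthfulness among regular reports only

The proof of Proposition 3 applies IC to reports that are not convex in $z$. The VCG mechanism and Algorithms 1 and 2 are truthful for such reports, but a designer might be willing to disregard them. The next result shows that a subsidy growing with $m$ is still needed.

**Theorem 3.** *Let $k\ge\ln N$ be an integer with $\min\{m,\sqrt N\}\ge Ck^2$. Suppose a mechanism satisfies IR, satisfies IC whenever the true and reported profiles are both regular, and stops within $k$ rounds with probability at least $1-1/N$ on every regular profile. Then its expected subsidy on some regular profile is at least*

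$$
c\,\frac{\min\{m,\sqrt N\}}{k^8}.
$$

Algorithm 1 with $\gamma=\frac12$ stops within $O(\ln^2N)$ rounds with probability at least $1-1/N$. Its subsidy $O(m\ln N)$ is therefore optimal up to polylogarithmic factors in this larger class of mechanisms, for $C\ln^4N\le m\le\sqrt N$.

## 6 Conclusion

For regular problems, the $N$ auxiliary solves of VCG can be replaced by one short run while keeping all three mechanism design criteria exact. The cost is a subsidy governed by the dimension of the coupling. In the broadcast model, the optimal subsidy is $\min\{m,N/k\}$ up to logarithmic factors throughout the range of Theorem 2.

Several questions remain open. Firstly, the lower bounds do not cover rounds in which participants receive different signals, and the mechanisms use an administrator rather than a peer-to-peer network. Secondly, when truthfulness is required only among regular reports, Theorem 3 leaves a gap for $m>\sqrt N$ and for large $k$. Finally, our constants grow polynomially with $\kappa$ and have not been optimized, and discontinuous responses are not treated.

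---

# Supplementary Material

## A Proofs of Lemmas, Propositions, and Theorems

### A1 Proof of Lemma 1

Write $F=G_{-i}$, $w^*=w^{-i}$, $w^+=\Phi_i(w)$ and $e=\|w-w^*\|$. Since $\|w^+-w^*\|\le qe$,

$$
(1-q)e\le\|w^+-w\|\le2e. \tag{A1}
$$

The set $W$ is a product, so projection inequalities hold separately in the $z$-block and the $\lambda$-block. Let $\langle\cdot,\cdot\rangle_\circ$ be the inner product restricted to either block. The projection defining $w^+$ gives

$$
\langle F(w),w^+-w^*\rangle_\circ\le\eta^{-1}\langle w-w^+,w^+-w^*\rangle_\circ\le2e^2/\eta.
$$

The fixed-point property gives $\langle F(w^*),w^+-w^*\rangle_\circ\ge0$. Hence

$$
\langle F(w),w^+-w^*\rangle_\circ\ge-2Le^2\ge-2e^2/\eta.
$$

Combining the two blocks yields $|\langle JF(w),w^+-w^*\rangle|\le4e^2/\eta$.

The gradient $JF$ of $\mathcal L_{-i}$ is $2L$-Lipschitz, so the first-order expansion from $w$ to $w^*$ has error at most $Le^2$. Therefore

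$$
\big|\mathcal L_{-i}(w)+\langle JF(w),w^+-w\rangle-V_{-i}/N\big|\le5e^2/\eta.
$$

Together with (A1), this gives $0\le H_i(w)-V_{-i}\le25Ne^2/(\eta(1-q)^2)$. ∎

### A2 Proof of Lemma 2

List, in time order, the points of $P$ below $\max_j\varphi_{v_j,\sigma}$. Every selection has been made by the time the first point below $\min_j\varphi_{v_j,\sigma}$ appears. The rank of that point has law $\operatorname{Geo}(I_-/I_+)$, where $I_-$ and $I_+$ are the integrals of the lower and upper envelopes.

Let $v$ be the common point and let $Y\sim\mathcal N(v,\sigma^2I)$. Then

$$
\varphi_{v_j,\sigma}(Y)/\varphi_{v,\sigma}(Y)=e^{X_j-\beta_j^2/2},\qquad X_j\sim\mathcal N(0,\beta_j^2),\quad\beta_j\le\delta.
$$

By Jensen's inequality and the Gaussian maximal inequality,

$$
I_-\ge\exp\big(\mathbb E\min_jX_j-\delta^2/2\big)\ge\exp\big(-\delta\sqrt{2\ln N}-\delta^2/2\big).
$$

With $\rho=1+\sqrt{2\ln N}/\delta$,

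$$
I_+\le\Big(\sum_j\mathbb Ee^{\rho(X_j-\beta_j^2/2)}\Big)^{1/\rho}\le N^{1/\rho}e^{(\rho-1)\delta^2/2}\le e^{\delta\sqrt{2\ln N}}.
$$

Dividing the two bounds proves the lemma. ∎

### A3 Proof of Theorem 1

By induction on $t$, the point $w_i(t)$ and the process $P_i$ are determined by the seed and the reply functions of the other participants. The same is then true of $h_i$. Proposition 1 and Lemma 1 give IC and IR.

**Rounds.** A *class* at time $t$ is a maximal set of participants that selected the same Poisson points in iterations $1,\dots,t$. The members of a class at time $t-1$ share a signal $w$ and a process. Their vectors

$$
v_i=w-\eta G(w)+\eta g_i(w)/N
$$

lie within $\eta b/N=\delta_t\sigma_t$ of a common point.

Given the past, different classes use independent fresh processes. By Lemma 2, the numbers of classes into which they split are dominated by independent $\operatorname{Geo}(p_t)$ variables, where $p_t=\exp(-2\delta_t\sqrt{2\ln N}-\delta_t^2/2)$.

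A sum of $\operatorname{Geo}(p)$ many independent $\operatorname{Geo}(p')$ variables has law $\operatorname{Geo}(pp')$. Thus the final number $M$ of classes is dominated by $\operatorname{Geo}(\prod_tp_t)$. Since $\sum_t\delta_t\le\gamma/(4\sqrt{\ln N})$ and $\gamma\le\ln N$,

$$
-\ln\prod_tp_t\le\frac\gamma{\sqrt2}+\frac{\gamma^2}{32\ln N}\le\gamma.
$$

Each of the $T+1$ broadcast stages uses at most $M$ signals, which proves part 1.

**Subsidy.** Given the past, the location selected for $i$ in iteration $t$ is $v_i$ plus a $\mathcal N(0,\sigma_t^2I)$ vector. Put $e_t=(\mathbb E\|w_i(t)-w^{-i}\|^2)^{1/2}$. Contraction and nonexpansiveness of the projection give $e_t\le qe_{t-1}+\sigma_t\sqrt m$. Hence

$$
e_T\le\frac DN+\sqrt m\sum_{t=1}^Tq^{T-t}\sigma_t\le\frac DN+\frac{4\eta b\sqrt{m\ln N}}{N\gamma(1-\sqrt q)^2}.
$$

Applying Lemma 1 and summing over $i$ proves part 2. ∎

### A4 Proof of Proposition 2

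If $i\in S$, then $i$ belongs to every ancestor of $S$. So no reply of $i$ enters $w^S$ or $H_i(w^S)$. Proposition 1 and Lemma 1 give IC and IR. The number of rounds is at most $2^{l_0}T+2K\lceil32\kappa^2\rceil+K$.

Let $\bar g=\frac1N\sum_{j\ge1}g_j$. A group $S$ at level $l\ge l_0$ has size $s\le2N/2^l\le N/(8\kappa)$, and

$$
G^S-G=-\frac1{N-s}\sum_{j\in S}(g_j-\bar g). \tag{A2}
$$

This difference is Lipschitz with constant at most $4Ls/N\le\mu/2$. Thus $G^S$ is $\frac\mu2$-strongly monotone. It is also $2L$-Lipschitz, so its iteration is a $q$-contraction.

Fix $i$, let $S$ be its group at level $l$, and evaluate all maps at the nonrandom point $w^{-i}$. Given $s$, the set $S\setminus\{i\}$ is a uniform sample without replacement from the other participants. Let $\bar g'$ be the mean reply of those $N-1$ participants. Then

$$
\sum_{j\in S}(g_j-\bar g)=(g_i-\bar g)+(s-1)(\bar g'-\bar g)+\sum_{j\in S\setminus\{i\}}(g_j-\bar g').
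$$

The first two terms have norm at most $2b$ each, and the last has mean square at most $sb^2$. By (A2) and $\|G-G_{-i}\|\le b/N$,

$$
\mathbb E\|G^S(w^{-i})-G_{-i}(w^{-i})\|^2\le\frac{Cs}{N^2}\le\frac C{N2^l}.
$$

Each step at level $l$ multiplies the distance to $w^{-i}$ by at most $q$ and adds at most $\eta\|G^S(w^{-i})-G_{-i}(w^{-i})\|$. The root-mean-square distances $e_l$ at the ends of the levels therefore satisfy

$$
e_{l_0}\le\frac DN+\frac C{\sqrt{N2^{l_0}}},\qquad e_l\le\frac{e_{l-1}}2+\frac C{\sqrt{N2^l}}.
$$

It follows that $e_{l_1}\le C/\sqrt{NK}$. By Lemma 1, the expected subsidy is at most $CN/K$. ∎

### A5 Proof of Lemma 3

Fix the other types, and give participant $i$ the cost $\theta f_i$ with $\theta\in[0,1]$. Let $u(\theta)$ be its truthful net cost, $V(\theta)$ the optimal value, and $\psi(\theta)$ the value of $f_i$ at the resulting allocation. IC and optimality give

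$$
u(\theta')\le u(\theta)+(\theta'-\theta)\psi(\theta),\qquad V(\theta')\le V(\theta)+(\theta'-\theta)\psi(\theta).
$$

For $\theta<\theta'$, the increments of both $u$ and $V$ thus lie between $(\theta'-\theta)\psi(\theta')$ and $(\theta'-\theta)\psi(\theta)$. Recall that $h_i=V-u$. Summing over a uniform partition of $[0,1]$ into $n$ intervals gives

$$
|h_i(1)-h_i(0)|\le\frac{\psi(0)-\psi(1)}n.
$$

Letting $n\to\infty$, we see that $h_i$ equals its value at the zero cost, which does not involve $p_i$.

For a mild profile, every profile on this path is regular. At $\theta=0$ we have $V=V_{-i}$, so IR gives $h_i\ge V_{-i}$. ∎

### A6 Proof of Lemma 4

Comparing even moments with those of a Gaussian gives $\mathbb Ee^{\langle\xi,a_j\rangle}\le e^{\|\xi\|^2/(2n)}$. Part 1 is the resulting Chernoff bound.

If the conclusion of part 2 fails, some set $S$ of size $s$ has $\|\sum_{j\in S}a_j\|\ge s/(2R)$. Fix a $\frac12$-net of the unit sphere with at most $5^n$ points. Some net point $\theta$ then satisfies $\langle\theta,\sum_{j\in S}a_j\rangle\ge s/(4R)$. By the Chernoff and union bounds, this has probability at most

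$$
(eN/s)^s\,5^n\exp\Big(-\frac{ns}{32R^2}\Big).
$$

The hypothesis gives $ns/(32R^2)\ge6\max\{n,\,s\ln(eN/s)\}$, so the probability is at most $5^ne^{-5n}\le e^{-3n}$. ∎

### A7 Preparation for Proposition 3 and Theorem 3

Choose $\nu$ disjoint blocks of $n=\lfloor m/\nu\rfloor$ coordinates in $\mathbb R^m$, and write $y^r$ for block $r$ of a vector $y$. Let the blocks $a_j^r$ of $a_1,\dots,a_N$ be independent uniform unit vectors, independent of the seed. Any remaining coordinates are zero.

We describe signals in the rescaled variable $y=N\sqrt\nu\,z$. Put

$$
y_*=\sum_ja_j,\qquad y_{-i}=y_*-a_i.
$$

Both points correspond to elements of $Z$.

For $a\in\{0,a_1,\dots,a_N\}$ and a smooth function $U$ with $0\le U\le N^2$, let $[a,U]$ be the type (2) with

$$
p(z)=-\frac{\langle a,z\rangle}{\sqrt\nu}+\frac{U(y)}{N^2\nu}.
$$

A profile of such types is mild if each of its functions $U$ satisfies $\|\nabla U\|\le N$ and $\|\nabla^2U\|\le\frac14$.

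For types $[a_j',U_j]$, the total cost minimized over $x$ equals, up to an additive constant,

$$
\frac1{N\nu}\Big(\frac12\Big\|y-\sum_ja_j'\Big\|^2+\frac1N\sum_jU_j(y)\Big). \tag{A3}
$$

If the profile is mild and all $U_j$ are constant near $\sum_ja_j'$, then that point is the unique optimum.

The *base profile* consists of the types $[a_j,0]$. Denote its leave-one-out values by $V_{-i}^0$. Consider a mild profile in which every $j\ne i$ has type $[a_j,U]$, with $U=\alpha$ near $y_{-i}$. The optimum without $i$ is again $y_{-i}$. Lemma 3 therefore gives

$$
h_i\ge V_{-i}^0+\frac{(N-1)\alpha}{N^2\nu}\ge V_{-i}^0+\frac\alpha{2N\nu}. \tag{A4}
$$

We also use the following *indistinguishability* fact. Fix the seed. Suppose two profiles have the same unique optimum, and their functions $p_j$ agree near that optimum and near every signal sent on the first profile. By induction on the rounds, the two executions coincide. In particular, they produce the same $h_i$.

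Finally, fix a smooth function $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $(-\infty,0]$ and $\chi=0$ on $[1,\infty)$. Define

$$
\zeta_{i,r}(y)=\chi\big(4\langle y^r-y_{-i}^r,a_i^r\rangle-1\big).
$$

Since $\langle y^r-y_{-i}^r,a_i^r\rangle=1-\langle y_*^r-y^r,a_i^r\rangle$, we have

$$
\begin{aligned}
\zeta_{i,r}&=0\ \text{ near } y&&\text{if }\ \langle y_*^r-y^r,a_i^r\rangle<\tfrac12,\\
\zeta_{i,r}&=1\ \text{ near } y&&\text{if }\ \langle y^r-y_{-i}^r,a_i^r\rangle<\tfrac14.
\end{aligned} \tag{A5}
$$

In particular, $\zeta_{i,r}$ vanishes near $y_*$ and equals $1$ near $y_{-i}$.

### A8 Proof of Proposition 3

Take $\nu=1$ and set

$$
s=\Big\lfloor\frac N{8k}\Big\rfloor,\qquad R^2=\frac1{200}\min\Big\{s,\frac m{\ln(eN/s)}\Big\}.
$$

The hypotheses ensure that $R\ge2$ and $R^2\ge c\min\{m/\ln k,N/k\}$. For a small absolute constant $c_1$, let $\alpha=c_1R^2$ and

$$
U_i(y)=\alpha\,\chi\big(4\|y-y_{-i}\|/R-1\big).
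$$

This function satisfies the derivative bounds for mildness and equals $\alpha\le N$ near $y_{-i}$. Its support lies within distance $R$ of both $y_{-i}$ and $y_*$.

**The base execution.** Call $i$ *erased* if some signal $y$ sent on the base profile has $\|y-y_*\|\le R$ and $\langle y_*-y,a_i\rangle\ge\frac12$. By Lemma 4(2), the expected number of erased participants is at most

$$
Ne^{-3m}+ks\le N/20+N/8.
$$

**The test executions.** In the $i$th *test profile*, participant $i$ has type $[0,U_i]$ and each $j\ne i$ has type $[a_j,U_i]$. This profile is mild and does not depend on $a_i$.

Call $i$ *guessed* if some signal $y$ sent on this profile has $\|y-y_{-i}\|\le R$ and $\langle y-y_{-i},a_i\rangle\ge\frac14$. These signals are independent of $a_i$, and their expected number is at most $k$. By Lemma 4(1), $i$ is guessed with probability at most $k(eN/s)^{-6}\le1/20$.

Thus the expected number of participants that are neither erased nor guessed is at least $3N/4$.

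**Joining the two executions.** Fix the vectors, the seed and such a participant $i$. Put $\tilde U=\zeta_{i,1}U_i$. Give each $j\ne i$ the type $[a_j,\tilde U]$, and consider two types for $i$.

- *Type $[a_i,0]$.* By (A5), $\tilde U$ vanishes near $y_*$ and near every signal of the base execution. Since $\tilde U\ge0$, (A3) shows that $y_*$ is still the unique optimum. This profile is therefore indistinguishable from the base profile.
- *Type $[0,\,NU_i-(N-1)\tilde U]$.* The total (A3) is identical to that of the test profile, so the unique optimum is $y_{-i}$. By (A5), $\tilde U=U_i$ near $y_{-i}$ and near every signal of the test execution. This profile is therefore indistinguishable from the test profile.

By Lemma 3, $h_i$ is the same in both cases. Hence $h_i$ on the base profile equals $h_i$ on the test profile, which is at least $V_{-i}^0+\alpha/(2N)$ by (A4).

All other terms of the base subsidy are nonnegative by Lemma 3. Its expectation over the vectors and the seed is thus at least $3\alpha/8$. For some fixed choice of the vectors, the expectation over the seed is at least as large. ∎

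### A9 Proof of Theorem 3

We now have to stay within mild profiles, so we raise the costs in many small steps. The added function must also hide its center, since otherwise its gradients would reveal $a_i$.

**Construction.** Take $\nu=2k$ and set

$$
s=\Big\lfloor\frac{c_2\sqrt N}k\Big\rfloor,\qquad R^2=\frac1{200}\min\Big\{s,\frac n{\ln(eN)}\Big\},\qquad\Delta=\frac R{48k^2},\qquad\alpha=\frac{c_1\Delta^2}\nu,
$$

where $c_1$ and $c_2$ are small absolute constants. The hypotheses ensure that $R\ge8$ and $R^2\ge c\min\{m,\sqrt N\}/k^2$.

Draw independent thresholds $\tau_1,\dots,\tau_\nu$ uniformly from $[R/4,R/2]$. With $d_r(y)=\|y^r-y_*^r\|$, define

$$
U(y)=\alpha\prod_{r=1}^\nu\chi\Big(\frac{d_r(y)-\tau_r}\Delta\Big).
$$

This function equals $\alpha$ near $y_*$ and near every $y_{-i}$. On its support, $d_r\le R-1$ for all $r$.

The Hessian of $U$ consists of $\nu\times\nu$ blocks of norm $O(\alpha/\Delta^2)$. For small $c_1$, we therefore have $\|\nabla^2U\|\le\frac18$, and also $\|\nabla U\|\le R$ and $U\le R^2$. Hence the first two derivatives of $\zeta_{i,r}U$ are $O(R^2)$.

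Choose $Q=\lceil C_1R^2\rceil$ with a large absolute constant $C_1$. For $0\le t<Q$, the functions

$$
\tilde U_{i,r,t}=\frac tQU+\frac1Q\zeta_{i,r}U
$$

then satisfy the derivative bounds for mildness.

For $t=0,\dots,Q$, *main profile $t$* consists of the types $[a_j,\frac tQU]$. *Test profile $(i,t)$* is obtained from it by changing the type of $i$ to $[0,\frac tQU]$. All these profiles are mild, and main profile $0$ is the base profile.

**Step 1: main executions erase few participants.** Call $i$ *erased* if, on some main profile, some signal $y$ and block $r$ satisfy $d_r(y)\le R$ and $\langle y_*^r-y^r,a_i^r\rangle\ge\frac12$.

Outside an event of probability at most $\nu e^{-3n}+(Q+1)/N$, the conclusion of Lemma 4(2) holds in every block and all main executions stop within $k$ rounds. The number of erased participants is then at most $(Q+1)k\nu s=O(k^2s^2)$. For small $c_2$, this is at most $N/8$.

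**Step 2: a test execution misses some block.** Fix $(i,t)$. We claim that, with probability at least $1-3/N$, there is a block $r$ such that every signal $y\in\operatorname{supp}U$ sent on test profile $(i,t)$ satisfies

$$
\langle y^r-y_{-i}^r,a_i^r\rangle<\tfrac14. \tag{A6}
$$

The execution exceeds $k$ rounds with probability at most $1/N$, so consider its first $k$ rounds. For each signal $y$, declare blocks *exposed* as follows.

- If $d_r(y)\ge\tau_r+\Delta$ for some $r$, expose only the least such $r$.
- Otherwise, expose every $r$ with $\tau_r<d_r(y)<\tau_r+\Delta$.

In the first case, the exposed factor makes $U$ and $\nabla U$ vanish at $y$. In the second, every other factor has value $1$ and gradient $0$ at $y$. In both cases, deleting any collection of unexposed factors from $U$ leaves the replies unchanged. The output of the allocation phase depends on neither the thresholds nor $a_i$.

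We first bound the probability that all $2k$ blocks become exposed. Fix the vectors and the seed. For a map $\pi:\{1,\dots,2k\}\to\{1,\dots,k\}$, define a virtual execution in which round $l$ is answered using only the factors with $\pi(r)\le l$. Extend the mechanism in any fixed way to histories on which it is undefined or has stopped.

The $l$th virtual signal depends only on the thresholds with $\pi(r)<l$. If $\pi$ lists the actual first exposure times, the virtual and actual executions coincide.

At most $k$ blocks are first exposed by the first rule. So if all blocks are exposed, there are a map $\pi$ and a set of $k$ blocks $r$ for which $\tau_r$ lies in an interval of length $\Delta$ determined by virtual signal $\pi(r)$. Fix $\pi$ and this set, and reveal the thresholds in order of $\pi$. Each of the $k$ events has conditional probability at most $4\Delta/R=1/(12k^2)$. Therefore

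$$
\Pr[\text{all blocks are exposed}]\le k^{2k}\,4^k\,(12k^2)^{-k}=3^{-k}\le1/N.
$$

If block $r$ is never exposed, the first $k$ rounds agree with those obtained by deleting factor $r$ from $U$ altogether. That execution is independent of $a_i^r$. Every signal in $\operatorname{supp}U$ has $\|y^r-y_{-i}^r\|\le R$. By Lemma 4(1) and a union bound over blocks and rounds, the probability that (A6) fails for an unexposed block is at most

$$
2k^2(eN)^{-6}\le1/N.
$$

This proves the claim.

**Step 3: chaining.** Call $i$ *good* if it is not erased and the conclusion of Step 2 holds for all $t=1,\dots,Q$. We have $Q=O(\sqrt N)$, and $n/k$ is large by hypothesis. The expected number of good participants is therefore at least

$$
N\Big(\frac78-\nu e^{-3n}-\frac{4Q+1}N\Big)\ge\frac N2.
$$

Fix a good $i$ and $t<Q$, and let $r$ be the block supplied for test profile $(i,t+1)$. Give every $j\ne i$ the type $[a_j,\tilde U_{i,r,t}]$. By (A3) and (A5):

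- if $i$ has type $[a_i,\frac tQU]$, the profile is indistinguishable from main profile $t$;
- if $i$ has type $[0,\frac{t+1}QU]$, the profile is indistinguishable from test profile $(i,t+1)$.

Both profiles are mild, so they have the same $h_i$ by Lemma 3. By the same lemma, test profile $(i,t+1)$ and main profile $t+1$ have the same $h_i$. Thus $h_i$ is the same on all main profiles.

Applying (A4) to main profile $Q$ shows that, on the base profile, every good participant has $h_i-V_{-i}^0\ge\alpha/(2N\nu)$. The other terms are nonnegative, so the expected subsidy on the base profile is at least

$$
\frac\alpha{4\nu}\ \ge\ \frac{cR^2}{k^6}\ \ge\ \frac{c\min\{m,\sqrt N\}}{k^8}.
$$

For some fixed choice of the vectors, the expectation over the seed is at least as large. ∎
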